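# On the weak convergence of arbitrary density estimators and posterior distributions in the uniform topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centered kernel density estimators have no essentially nonzero tight weak limit in the uniform topology at any rate slower than $\sqrt n$. This paper shows that the obstruction lies in the statistical problem rather than in the estimator. We work with densities bounded away from zero on a compact set, in the uniform norm or in an $L^p$ norm with $2\le p<\infty$. For an arbitrary estimator, any weak limit at a rate $r_n=o(\sqrt n)$ can be removed: a corrected estimator has error $o(1/r_n)$ in probability. We characterize the models that admit an estimator whose $\sqrt n$-rescaled error is tight at every density, and show that they are countable unions of finite-dimensional families. We then classify the limits of posterior distributions, for an arbitrary fixed prior on these densities and at every true density. The posterior, centered at the truth and rescaled by a nonrandom $r_n\to\infty$, has a limit in law that is not almost surely a point mass if and only if $r_n\sim c\sqrt n$, the prior is regularly varying at the truth, and the posterior contracts at rate $n^{-1/2}$. If instead it has a nonrandom, nondegenerate limit around an estimator whose error is $O(1/r_n)$ in probability, then $r_n\sim c\sqrt n$ and the limit is a finite-dimensional Gaussian law.

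**AMS Subject Classifications:** 60F17, 62G07, 62G20, 62F15.

**Keywords:** Density estimation, weak convergence, tightness, Bernstein–von Mises theorem, regular variation.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent random variables with common density $f$ on $\mathbb R^d$, and let $T_n$ be an estimator of $f$ based on the first $n$ of them. A functional limit theorem for $T_n$ asserts that
$$r_n(T_n-f)$$
converges weakly in a space of functions, for some nonrandom sequence $(r_n)$. Such a theorem would give the limit law of every continuous functional of the error at once.

For the Parzen–Rosenblatt estimator centered at its expectation, the answer is negative. Ruymgaart (1998) and Nishiyama (2011) proved this in $L^2$, and Stupfler (2014) in weighted $L^p$ spaces. Stupfler (2016) reached the uniform topology: if $r_n/\sqrt n\to0$, a tight Borel limit vanishes almost everywhere. His argument is that the integral of the error against a bounded function is an average of bounded independent variables, hence of order $n^{-1/2}$. He observes that linear wavelet estimators can be handled in the same way. The argument depends on linearity, however, so it does not tell us whether some better estimator could have a functional limit.

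The same question arises for Bayesian procedures. Cox (1993), Freedman (1999) and Leahu (2011) showed that the Bernstein–von Mises theorem can fail in $L^2$ for Gaussian priors in Gaussian models. Castillo and Nickl (2013, 2014) recovered it by weakening the topology, as van der Vaart (1994) and Giné and Nickl (2008) had done for kernel estimators. These works do not say whether another prior, another rate or a non-Gaussian limit could give a limit theorem in a strong topology.

We address both questions for densities bounded away from zero on a compact set, in the uniform norm and in the $L^p$ norms with $2\le p<\infty$. No smoothness is assumed, and neither the estimator nor the prior has a prescribed form.

For estimators, Theorem 1 shows that a nonzero weak limit at a rate slower than $\sqrt n$ is always an avoidable error. In particular, no estimator has a weak limit in the uniform norm, at the minimax rate, at every point of a Hölder ball. Theorem 2 characterizes the models on which tightness at rate $\sqrt n$ is possible. They are countable unions of finite-dimensional families.

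For posteriors, Theorem 3 gives necessary and sufficient conditions for a nondegenerate limit around the true density, and identifies the limit. Theorem 4 shows that a nonrandom, nondegenerate limit around an estimator with error $O(1/r_n)$ in probability must be the finite-dimensional Bernstein–von Mises limit. Both theorems hold at each individual density, with no exceptional set. The rate, the finiteness of the dimension and the shape of the limit are conclusions, not hypotheses.

Earlier impossibility results for general estimators, such as those of van der Vaart (1991) and Pfanzagl (2000), require regularity or locally uniform convergence. We only use convergence at fixed densities. Le Cam (1973) showed that finite metric dimension is sufficient for $\sqrt n$-consistency, and Theorem 2 is an exact counterpart for tightness. Its two-point argument is in the tradition of Le Cam's work on superefficiency; see also Vovk (2009). Correcting an estimator so that it matches empirical integrals is an idea familiar from the plug-in problem of Bickel and Ritov (2003).

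The closest Bayesian result known to us is that of Ghosal *et al.* (1995). They characterize the convergence of centered posteriors in finite-dimensional models, with a positive continuous prior density and a normalization supplied by the model. Limits of the kind found in Theorem 3 occur in the analytic singular models of Watanabe (2009), and we prove that there are no others in our setting. Our method compares the posterior at two sample sizes. It borrows the convergence of types argument of Lamperti (1962), the tangent measures of Preiss (1987), and a bound on thermal fluctuations that is standard for spin glasses (Panchenko, 2013).

Section 2 contains the results and their proofs, and Section 3 discusses their scope.

## 2 Main results

Throughout, $S\subset\mathbb R^d$ is a nonempty compact set equal to the closure of its interior. The space $(B,\|\cdot\|)$ is either $\mathcal C(S)$ with the uniform norm or $L^p(S)$ with $2\le p<\infty$, and $U$ is its closed unit ball. We let $\mathcal D$ be the set of probability densities on $S$ that belong to $B$ and have a positive essential infimum.

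We write $\mathbb P_f$ and $\mathbb E_f$ when the sample has density $f$, and $P_n$ for the empirical measure. An estimator is a sequence of Borel maps $T_n:S^n\to B$. A sequence of random elements is *tight* if its laws are uniformly tight. Since $B$ is Polish, weak convergence implies tightness.

We use two properties of the norm. First, for $f\in\mathcal D$ put $\langle x,y\rangle_f=\int_S xy/f$, with associated norm $|\cdot|_f$. Then $|x|_f^2\le C_f\|x\|^2$ for some finite $C_f$. For $g\in\mathcal D$ and any event $\mathcal E$ depending on $n$ observations, it follows that
$$\mathbb E_f\prod_{i=1}^n\frac{g^2(X_i)}{f^2(X_i)}\le e^{C_fn\|g-f\|^2}\quad\text{and}\quad \mathbb P_g(\mathcal E)^2\le \mathbb P_f(\mathcal E)\,e^{C_fn\|g-f\|^2}.\tag{1}$$

Second, there are nonzero bounded Borel functions $\phi_j$ such that $\|x\|=\sup_j|\int\phi_jx|$ for all $x\in B$. In $\mathcal C(S)$, take normalized indicators of rational balls intersected with $S$. In $L^p(S)$, take a dense sequence of bounded functions in the dual unit ball.

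Fix increasing finite-dimensional subspaces $E_k$ of $B$ with dense union, and let $d_k(x)=\operatorname{dist}(x,E_k)$. By Dini's theorem there are integers $J_1<J_2<\cdots$ such that the seminorms
$$q_k(\sigma)=\max_{j\le J_k}\Big|\int\phi_j\,d\sigma\Big|,$$
defined on finite signed measures and hence on $B$, satisfy $\|e\|\le2q_k(e)$ for $e\in E_k$. The triangle inequality then gives
$$q_k(x)\le\|x\|\le 2q_k(x)+3d_k(x),\qquad x\in B.\tag{2}$$
Finally, set $a_k=2^k\sum_{j\le J_k}\|\phi_j\|_\infty$ and $\rho=\sup_kq_k/a_k$. The restriction of $\rho$ to $B$ is a continuous norm, and
$$\xi_n:=\sqrt n\,\rho(P_n-f)\quad\text{satisfies}\quad\mathbb E_f\,\xi_n\le1.\tag{3}$$

Our first result concerns rates slower than $\sqrt n$.

**Theorem 1.** *For every estimator $(T_n)$ there is an estimator $(T_n^*)$ with the following properties at every $f\in\mathcal D$.*

*(i) $\|T_n^*-f\|\le9\|T_n-f\|+O_{\mathbb P_f}(n^{-1/2})$.*

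*(ii) Let $(r_n)$ be any nonrandom positive sequence, possibly depending on $f$, with $r_n/\sqrt n\to0$. If $r_n(T_n-f)$ is tight under $\mathbb P_f$, and in particular if it converges weakly, then $r_n\|T_n^*-f\|\to0$ in probability.*

**Proof of Theorem 1.** Let $\hat e_k$ be a Borel choice of minimizer of $q_k(T_n+e-P_n)$ over $e\in E_k$, and put $u=f-T_n$. For any $e\in E_k$,
$$\|\hat e_k-e\|\le2q_k(\hat e_k-e)\le4q_k(T_n+e-P_n)\le4\|u-e\|+4a_k\xi_n/\sqrt n.$$
Hence
$$\|T_n+\hat e_k-f\|\le5d_k(u)+4a_k\xi_n/\sqrt n.\tag{4}$$
Let $\hat k$ be the largest $k\in\{2,\dots,n\}$ such that $q_k(T_n-P_n)\ge ka_k/\sqrt n$, with $\hat k=1$ if there is none. Define $T_n^*=T_n+\hat e_{\hat k}$.

If $\hat k\ge\max(2,2\xi_n)$, then $\|u\|\ge(\hat k-\xi_n)a_{\hat k}/\sqrt n\ge\hat ka_{\hat k}/(2\sqrt n)$, so that
$$\|T_n^*-f\|\le5d_{\hat k}(u)+8\xi_n\|u\|/\hat k\le9\|u\|.\tag{5}$$
Otherwise $\hat k\le2+2\xi_n$, and the last term of (4) at $k=\hat k$ is $O_{\mathbb P_f}(n^{-1/2})$ by (3). This proves (i).

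For (ii), fix $k\ge2$, let $n\ge k$, and work on the event $\{2\xi_n\le k\}$, which has probability at least $1-2/k$. If $\hat k\ge k$, then (5) applies. If $\hat k<k$, then $q_k(u)\le2ka_k/\sqrt n$, and (2) and (4) give $\|T_n^*-f\|\le15d_k(u)+22ka_k/\sqrt n$. In both cases,
$$r_n\|T_n^*-f\|\le15\,d_k(r_nu)+\frac{8\xi_n\|r_nu\|}{k}+22ka_k\frac{r_n}{\sqrt n}.$$
Now $d_k\to0$ uniformly on compact sets, and $r_nu$ is tight. Letting $n\to\infty$ and then $k\to\infty$ completes the proof. ∎

**Remark 1.** If randomization is allowed, nonzero limits at slow rates are easy to manufacture: take an estimator with error $o(1/r_n)$ and add $G/r_n$, where $G$ is an independent random element of $B$. Theorem 1 says that every limit at such a rate is as avoidable as this one.

Combining Theorem 1 with a lower bound at individual densities, of the type introduced by Birgé (1986), extends the negative conclusion of Stupfler (2016) to all estimators. For $\beta>0$, let $\|\cdot\|_{C^\beta}$ be the usual Hölder norm, in which derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$.

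**Corollary 1.** *Let $B=\mathcal C([0,1]^d)$, let $\beta,L>0$, and let $r_n=(n/\log n)^{\beta/(2\beta+d)}$. For every estimator there is $f\in\mathcal D$ with $\|f-1\|_{C^\beta}\le L$ such that $r_n(T_n-f)$ is not tight under $\mathbb P_f$. In particular it has no weak limit, degenerate or not.*

**Proof of Corollary 1.** Let $\psi$ be smooth and compactly supported in $(0,1)^d$, with $\int\psi=0$ and $\|\psi\|_\infty=1$. For $j\ge1$, place $2^j$ disjoint open cubes of side $4^{-j}$ in the slab $\{t\in[0,1]^d:2^{-j}<t_1<2^{1-j}\}$. Let $\psi_{j,i}$ be the copy of $\psi$ on the $i$th cube, with the same height. Let $\theta_j$ be independent and uniform on $\{1,\dots,2^j\}$, and put
$$f_\theta=1+c\sum_{j\ge1}4^{-j\beta}\psi_{j,\theta_j}.$$
The supports are disjoint, so for small $c$ every $f_\theta$ belongs to the Hölder ball and is at least $1/2$.

Take $n_j=\lceil j4^{j(2\beta+d)}\rceil$ and condition on all coordinates except $\theta_j$. The $2^j$ remaining candidates are at mutual distance $c4^{-j\beta}$. The Kullback–Leibler divergences between the corresponding samples of size $n_j$ are at most $8c^2j$. For small $c$ and large $j$, Fano's inequality shows that
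$$\mathbb P_{f_\theta}\big(\|T^*_{n_j}-f_\theta\|\ge c4^{-j\beta}/2\big)$$
is at least $1/2$ on average over $\theta$. But $r_{n_j}4^{-j\beta}$ has a positive limit. If tightness held for every $\theta$, this average would tend to $0$ by Theorem 1 and dominated convergence. ∎

We turn to the rate $\sqrt n$. Say that a set $A\subset B$ has *compact directions* if, for every $f\in A$, the set
$$\big\{(g-f)/\|g-f\|:\ g\in A\setminus\{f\}\big\}$$
is relatively compact in $B$. Call $A$ a *finite-dimensional family* if, for some $J$, the map $g\mapsto(\int\phi_jg)_{j\le J}$ is bi-Lipschitz from $A$ onto a subset of $\mathbb R^J$.

**Theorem 2.** *For any set $\mathcal P\subset\mathcal D$, the following are equivalent.*

*(i) There is an estimator such that $\sqrt n(T_n-f)$ is tight under $\mathbb P_f$ for every $f\in\mathcal P$.*

*(ii) $\mathcal P$ is a countable union of sets that are closed in $\mathcal P$ and have compact directions.*

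*When they hold, the sets in (ii) can be chosen to be finite-dimensional families.*

**Proof of Theorem 2.** Assume (i). For each integer $M\ge1$, let
$$A_M=\Big\{f\in\mathcal P:\ \|f\|\le M\ \text{ and }\ \mathbb P_f\big(\sqrt n\|T_n-f\|\le M\big)\ge\tfrac12\ \text{ for all }n\Big\}.$$
These sets cover $\mathcal P$. They are closed in $\mathcal P$, because convergence in $B$ implies convergence in total variation of the law of a sample of fixed size.

Fix $f\in A_M$ and $t\ge1$. For $g\in A_M\setminus\{f\}$, choose $n=\lceil t^2/\|g-f\|^2\rceil$, so that $t^2\le n\|g-f\|^2\le t^2+4M^2$. By (1),
$$\mathbb P_f\big(\sqrt n\|T_n-g\|\le M\big)\ge\eta:=\tfrac14e^{-C_f(t^2+4M^2)},$$
and $\eta$ does not depend on $g$. Tightness at $f$ provides a compact set $K$, which we may take star-shaped about $0$, that contains $\sqrt n(T_n-f)$ with probability greater than $1-\eta$ for every $n$. The two events intersect, so $\operatorname{dist}(\sqrt n(g-f),K)\le M$.

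Dividing by $\sqrt n\|g-f\|\ge t$, we see that every direction $(g-f)/\|g-f\|$ lies within $M/t$ of $K$. Since $t$ is arbitrary, the set of directions is totally bounded. This proves (ii).

Now assume (ii), and let $A$ be one of the sets in the union. The sets
$$A^{(k)}=\{f\in A:\ d_k(g-f)\le\|g-f\|/5\ \text{ for all }g\in A\},\qquad k\ge1,$$
are closed in $\mathcal P$, have compact directions, and cover $A$. By (2), $\|g-f\|\le5q_k(g-f)$ on $A^{(k)}$. This proves the last assertion.

Enumerate all the nonempty sets so obtained as $A_1,A_2,\dots$ On $A_l$ we have $\|g-g'\|\le C_l\,\rho(g-g')$ for some $C_l$. If $f\in\mathcal P\setminus A_l$, then $\inf_{g\in A_l}\rho(g-f)>0$. Indeed, a sequence in $A_l$ converging to $f$ for $\rho$ would be Cauchy in $B$, and would therefore converge to $f$ in $B$.

Let $\hat l$ be the least $l\le n$ such that $\inf_{g\in A_l}\rho(g-P_n)\le n^{-1/4}$, with $\hat l=1$ if there is none. Let $T_n$ be the first element of a fixed countable dense subset of $A_{\hat l}$ that attains the corresponding infimum up to $1/n$.

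If $l$ is the least index with $f\in A_l$, then $\mathbb P_f(\hat l=l)\to1$ by (3). On that event,
$$\sqrt n\|T_n-f\|\le C_l(2\xi_n+1),$$
and $T_n-f$ is a nonnegative multiple of an element of a fixed compact set. Hence $\sqrt n(T_n-f)$ is tight. ∎

**Remark 2.** Suppose that $r_n/\sqrt n$ has a limit in $[0,\infty]$ and that $r_n(T_n-f)$ converges weakly. Theorems 1 and 2 leave two possibilities. Either the limit can be removed, or $f$ belongs to a countable union of finite-dimensional families that depends only on the estimator. By Baire's theorem, such a union contains no infinite-dimensional closed convex subset of $B$.

**Remark 3.** Tightness requires more than $\sqrt n$-consistency. On $[0,1]$, let $f_\theta=1/2+\psi(\cdot-\theta)$, where $\psi$ is a triangular bump with integral $1/2$, and $\theta$ ranges over a nontrivial compact interval that keeps the bump inside $[0,1]$. The sample mean yields an estimator with uniform error $O_{\mathbb P}(n^{-1/2})$. If (ii) held in $\mathcal C([0,1])$, one of the sets would contain an interval of values of $\theta$, by Baire's theorem. This is impossible, because the difference quotients in $\theta$ converge almost everywhere to a discontinuous step function.

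We now consider posterior distributions. Let $\Pi$ be a Borel probability measure on $B$, not depending on $n$, with $\Pi(\mathcal D)=1$. Using a positive, jointly measurable version of $(g,t)\mapsto g(t)$, define
$$\Pi_n(dg)\propto\prod_{i=1}^ng(X_i)\,\Pi(dg).$$
For $r>0$ and $b\in B$, let $\Pi_n[r,b]$ be the law of $r(g-b)$ when $g$ is drawn from $\Pi_n$. It is a random element of the Polish space of finite Borel measures on $B$, with the weak topology. We write $D_a\mu$ for the image of a measure $\mu$ under $x\mapsto ax$.

Measures that are finite on bounded sets converge *vaguely* if their integrals of bounded continuous functions with bounded support converge. We use the following standard facts (Kallenberg, 2017, Chapter 4). A sequence of such measures is vaguely relatively compact if its restrictions to each ball are bounded and tight. A sequence of random finite measures is tight if its mean measures are bounded and tight, and for random probability measures the converse holds. The law of a random finite measure is determined by the joint laws of its integrals of bounded continuous functions.

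From now on $f\in\mathcal D$ is fixed. Let $H\supset B$ be the Hilbert space with inner product $\langle\cdot,\cdot\rangle_f$, let $(e_i)$ be an orthonormal basis of $H$, and let $(Z_i)$ be independent standard normal variables. Put $W(x)=\sum_iZ_i\langle e_i,x\rangle_f$ where the series converges, and $W(x)=0$ elsewhere. For $s\ge0$, define
$$\mathcal L_s\mu(dx)=\exp\Big(\sqrt s\,W(x)-\frac s2|x|_f^2\Big)\mu(dx),\qquad \mathcal U_s\mu=\frac{\mathcal L_s\mu}{\mathcal L_s\mu(B)},$$
the latter whenever the denominator is positive and finite. By Fubini's theorem, $\mathbb E\mathcal L_s\mu=\mu$, and the law of $\mathcal L_s\mu$ does not depend on the basis. The measure $\mathcal U_s\mu$ is equivalent to $\mu$.

If $\mu$ is a probability measure, $s>0$ and $y=\langle e_1,\cdot\rangle_f$, we may write
$$\mathcal U_s\mu(dx)\propto e^{\sqrt sZ_1y(x)}\mu'(dx),\tag{6}$$
where $\mu'$ depends on $Z_2,Z_3,\dots$ but not on $Z_1$. The total mass is finite for almost every $Z_1$, so almost surely $y$ has exponential moments of all orders under $\mu'$.

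The next result describes the effect of additional observations on a rescaled posterior.

**Proposition 1.** *Let $r_k\to\infty$, and let $m_k$ be nonnegative integers with $m_k/r_k^2\to s\in[0,\infty)$. Let $f_k\in\mathcal D$ be such that $r_k\|f_k-f\|$ is bounded. Let $\mu_k\to\mu$ be weakly convergent finite measures, with $\mu_k$ carried by $r_k(\mathcal D-f_k)$. For $Y_1,\dots,Y_{m_k}$ independent with density $f_k$, put*
$$L_k(x)=\prod_{i=1}^{m_k}\Big(1+\frac{x(Y_i)}{r_kf_k(Y_i)}\Big).$$
*Then $L_k\mu_k\to\mathcal L_s\mu$ in law. If $f_k=f$, this holds jointly with $r_k^{-1}\sum_ie(Y_i)/f(Y_i)\to\sqrt s\,W(e)$, for any finitely many $e\in B$ with $\int e=0$.*

**Proof of Proposition 1.** Let $x_k\to x$ in $B$ with $g_k=f_k+x_k/r_k\in\mathcal D$, and put $h_k=2r_k(\sqrt{g_k}-\sqrt{f_k})$. Let $c$ be the essential infimum of $f$. By Chebyshev's inequality, the set $F_k=\{f_k<c/2\}$ has Lebesgue measure $O(r_k^{-2})$. Therefore
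$$\int_{F_k}h_k^2\le4r_k\int_{F_k}|x_k|\le O(1)\Big(\int_{F_k}x_k^2\Big)^{1/2}\to0.$$
Outside $F_k$, $h_k$ is the product of $x_k$ and $2/(\sqrt{g_k}+\sqrt{f_k})$. The second factor is uniformly bounded there and tends to $1/\sqrt f$ in measure. Hence $h_k\to x/\sqrt f$ in $L^2(S)$.

The variables $\zeta_{k,i}=(h_k/\sqrt{f_k})(Y_i)$ thus satisfy $\mathbb E\zeta_{k,1}^2\to|x|_f^2$. Since $g_k$ is a density, $\mathbb E\zeta_{k,1}=-\mathbb E\zeta_{k,1}^2/(4r_k)$. Moreover, for every $\varepsilon>0$,
$$\mathbb E\big[\zeta_{k,1}^2\mathbb 1\{|\zeta_{k,1}|>\varepsilon r_k\}\big]=\int h_k^2\,\mathbb 1\{|h_k|>\varepsilon r_k\sqrt{f_k}\}\to0,$$
because $(h_k^2)$ is uniformly integrable and the set has vanishing measure. Expanding $\log L_k(x_k)=2\sum_i\log(1+\zeta_{k,i}/(2r_k))$ as in the usual proof of local asymptotic normality gives
$$\log L_k(x_k)=\frac1{r_k}\sum_i(\zeta_{k,i}-\mathbb E\zeta_{k,i})-\frac s2|x|_f^2+o_{\mathbb P}(1).$$
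By the Lindeberg theorem, $L_k(x_k)\to L(x):=\exp(\sqrt sW(x)-s|x|_f^2/2)$ in law. The convergence is joint over finitely many such sequences and the additional statistics in the statement.

The case $\mu=0$ is trivial, since $\mathbb EL_k\mu_k=\mu_k$. Otherwise we may assume that $\mu_k$ and $\mu$ are probability measures. By Skorokhod's theorem, choose $\chi_k\sim\mu_k$ converging almost surely to $\chi\sim\mu$. Take independent copies $(\chi_k^j)_k$ of this sequence, independent of the $Y_i$ and of $W$.

For each $J$, the vector $(\chi_k^j,L_k(\chi_k^j))_{j\le J}$ converges in law to $(\chi^j,L(\chi^j))_{j\le J}$. The nonnegative variables $L_k(\chi_k)$ and their limit all have mean one, so they are uniformly integrable. For continuous $\varphi$ with $|\varphi|\le1$ and any $A>0$, truncation gives
$$\mathbb E\Big|\frac1J\sum_{j\le J}(\varphi L_k)(\chi_k^j)-\int\varphi L_k\,d\mu_k\Big|\le\frac A{\sqrt J}+2\,\mathbb E\big[L_k(\chi_k)\mathbb 1\{L_k(\chi_k)>A\}\big].$$
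The same bound holds for the limit. Letting $k$, $J$ and $A$ tend to infinity in turn, we obtain joint convergence in law of finitely many integrals $\int\varphi L_k\,d\mu_k$. The mean measures $\mu_k$ are tight, and the result follows. ∎

A second use of Skorokhod's theorem extends Proposition 1 to random $\mu_k$ that are independent of the $Y_i$ and converge in law to $\mu$. In that case $W$ is independent of $\mu$. We also need two facts about normalizing sequences.

**Lemma 1.** *(i) Let $\Gamma_k$ be random probability measures on $B$ and let $t_k>0$ be nonrandom. Suppose that $\Gamma_k\to\Gamma$ and $D_{t_k}\Gamma_k\to\Gamma'$ in law, where neither limit is almost surely $\delta_0$. Then $t_k$ converges to the unique $t\in(0,\infty)$ such that $D_t\Gamma$ has the law of $\Gamma'$.*

*(ii) Let $u_n\to\infty$ be positive, with $u_{n+1}/u_n\to1$, and let $s,q>0$. Suppose that $u_{N_k}/u_{n_k}\to q$ whenever $n_k\to\infty$ and $(N_k-n_k)/u_{n_k}\to s$. Then $u_n/n\to(q-1)/s$.*

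**Proof of Lemma 1.** In (i), a limit point $0$ of $(t_k)$ would force $\Gamma'=\delta_0$, and a limit point $\infty$ would force $\Gamma=\delta_0$. Any other limit point $t$ makes $D_t\Gamma$ and $\Gamma'$ equal in law. There is only one such $t$, because $\mathbb E\int t\|x\|/(1+t\|x\|)\,\Gamma(dx)$ is strictly increasing in $t$.

For (ii), given a large $N$, let $n=n(N)$ be the largest integer with $n+su_n\le N$. Then $n<N<n+1+su_{n+1}$ and $n(N)\to\infty$, so $(N-n)/u_n\to s$. Consequently
$$\frac{u_N-u_n}{N-n}\to\kappa:=\frac{q-1}s.$$
Fix $\varepsilon>0$, and iterate $N\mapsto n(N)$ for as long as this ratio is within $\varepsilon$ of $\kappa$. Summing the increments gives $|u_N-\kappa N|\le\varepsilon N+C_\varepsilon$. ∎

Let $\pi^\varepsilon$ be the image of the prior under $g\mapsto(g-f)/\varepsilon$, and write
$$\pi_n=\pi^{1/\sqrt n},\qquad\Lambda_n=\Pi_n[\sqrt n,f].$$
We say that the posterior *contracts at rate $n^{-1/2}$* if $\sup_n\mathbb E_f\Lambda_n(B\setminus RU)\to0$ as $R\to\infty$. At this scale, limits of the posterior correspond to limits of the prior.

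**Proposition 2.** *(i) Suppose that the posterior contracts at rate $n^{-1/2}$, and that $c_n\pi_n\to\nu\ne0$ vaguely along a subsequence, for some constants $c_n>0$. Then $\mathcal L_1\nu$ is almost surely finite, and $\Lambda_n\to\mathcal U_1\nu$ in law along that subsequence. The convergence is joint with $n^{-1/2}\sum_{i\le n}e(X_i)/f(X_i)\to W(e)$, for finitely many $e\in B$ with $\int e=0$.*

*(ii) If $(\Lambda_n)$ is tight, then the posterior contracts at rate $n^{-1/2}$, and every subsequence has a further subsequence to which (i) applies.*

**Proof of Proposition 2.** Write $\Lambda_n=L_n\pi_n/I_n$, where $L_n$ is the likelihood ratio of Proposition 1 with $r_n=\sqrt n$, $m_n=n$ and $f_n=f$, and $I_n=\int L_n\,d\pi_n$.

For (i), let $w_R(x)=\min(1,(2-\|x\|/R)_+)$. Proposition 1 gives $c_nw_RL_n\pi_n\to w_R\mathcal L_1\nu$ in law. For large $R$, contraction ensures that $I_n\le2\int w_RL_n\,d\pi_n$ with probability close to one. Hence $c_nI_n$ is bounded in probability.

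It follows that the masses of $w_R\mathcal L_1\nu$ are bounded in probability uniformly in $R$, so $\mathcal L_1\nu$ is finite. The mass discarded by $w_R$ is at most $c_nI_n\Lambda_n(B\setminus RU)$, which is uniformly small in probability as $R\to\infty$. Therefore $c_nL_n\pi_n\to\mathcal L_1\nu$ in law, jointly with the additional statistics. Normalizing proves (i).

For (ii), the mean measures $\mathbb E_f\Lambda_n$ are tight, which gives contraction. Choose a compact set $K_0$ with $\mathbb E_f\Lambda_n(K_0)\ge1/2$ for all $n$, and put $c_n=1/\pi_n(K_0)$.

We claim that $c_n\pi_n(K)$ is bounded for each compact $K\supset K_0$. If not, there is a subsequence along which the probability measures $\mu_n=\pi_n(\cdot\cap K)/\pi_n(K)$ converge weakly and $\mu_n(K_0)\to0$. Then $\int_{K_0}L_n\,d\mu_n\to0$ in mean, while $\int L_n\,d\mu_n$ has an almost surely positive limit in law by Proposition 1. This forces $\Lambda_n(K_0)\to0$ in probability, a contradiction.

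On the event $\{\Lambda_n(K)\ge1/2\}$ we have $c_nI_n\le2c_n\int_KL_n\,d\pi_n$. The claim and Markov's inequality thus show that $c_nI_n$ is bounded in probability.

For a Borel set $A\subset RU$, inequality (1) and the Paley–Zygmund inequality give
$$\mathbb P_f\Big(c_nI_n\Lambda_n(A)\ge\tfrac12c_n\pi_n(A)\Big)\ge p_R:=\tfrac14e^{-C_fR^2}.$$
Choose $M$ such that $\mathbb P_f(c_nI_n>M)<p_R/3$ for all $n$. Taking $A=RU$ gives $c_n\pi_n(RU)\le2M$. Given $\varepsilon>0$, choose a compact $K$ such that $\mathbb P_f(\Lambda_n(B\setminus K)>\varepsilon)<p_R/3$ for all $n$. Taking $A=RU\setminus K$ gives $c_n\pi_n(RU\setminus K)\le2M\varepsilon$.

Thus $(c_n\pi_n)$ is vaguely relatively compact. Each limit point gives mass at least one to $K_0$, so it is nonzero. ∎

We say that $\Pi$ is *regularly varying at $f$*, with *tangent measure* $\nu$, if $\pi^\varepsilon(U)>0$ for all $\varepsilon>0$ and, for some $\alpha\in(0,\infty)$,
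$$\frac{\pi^\varepsilon}{\pi^\varepsilon(U)}\to\nu\ \text{ vaguely as }\varepsilon\to0,\qquad\nu(tA)=t^\alpha\nu(A)\ \text{ for all }t>0\text{ and Borel }A.$$
In that case spheres centered at $0$ are $\nu$-null, and $\Pi(f+\varepsilon U)=\varepsilon^{\alpha+o(1)}$.

**Theorem 3.** *Let $f\in\mathcal D$, and let $r_n\to\infty$ be nonrandom. Under $\mathbb P_f$, the sequence $\Pi_n[r_n,f]$ converges in law to a random probability measure $\Lambda$ that is not almost surely a point mass if and only if the following three conditions hold:*

*(a) $r_n/\sqrt n\to c$ for some $c\in(0,\infty)$;*

*(b) $\Pi$ is regularly varying at $f$;*

*(c) the posterior contracts at rate $n^{-1/2}$.*

*In that case $\Lambda$ has the law of $D_c\,\mathcal U_1\nu$, where $\nu$ is the tangent measure.*

**Proof of Theorem 3.** If (a), (b) and (c) hold, Proposition 2(i) gives the stated limit. It is not a point mass, because it is equivalent to a nonzero homogeneous measure of positive degree. We now assume convergence and prove the three conditions.

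*Step 1: comparing two sample sizes.* Let $n_k\to\infty$ and $N_k=n_k+m_k$, with $m_k/r_{n_k}^2\to s\ge0$. Bayes' formula and Proposition 1, applied with $f_k=f$ to the last $m_k$ observations, give
$$\Pi_{N_k}[r_{n_k},f]\to\mathcal U_s\Lambda\quad\text{in law}.$$
After dilation by $r_{N_k}/r_{n_k}$, the same measures converge in law to $\Lambda$. By Lemma 1(i), $r_{N_k}/r_{n_k}$ tends to a number $a(s)\in(0,\infty)$ that does not depend on the sequences. Moreover $a(0)=1$, and $D_{a(s)}\mathcal U_s\Lambda$ has the law of $\Lambda$.

Lemma 1(ii) with $u_n=r_n^2$ now shows that $r_n^2/n$ converges to some $\kappa\in[0,\infty)$, and that $a(s)^2=1+\kappa s$ for all $s$.

*Step 2: $\kappa$ is positive.* Suppose that $\kappa=0$. Then $\mathcal U_s\Lambda$ has the law of $\Lambda$ for every $s>0$. With $y=\langle e_1,\cdot\rangle_f$, define
$$Q(\mu)=\frac12\iint\big(\tanh y(x)-\tanh y(x')\big)\big(y(x)-y(x')\big)\,\mu(dx)\,\mu(dx')\in[0,\infty].$$
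Condition on $\Lambda,Z_2,Z_3,\dots$ By (6), the quantity $F(Z_1)=\int\tanh y\;d\,\mathcal U_s\Lambda$ is a smooth function of $Z_1$ with values in $[-1,1]$, and
$$F'(Z_1)=\sqrt s\,Q(\mathcal U_s\Lambda)\ge0.$$
Since $\int_{\mathbb R}F'\le2$ and the normal density is less than $1/2$, we get
$$\mathbb EQ(\Lambda)=\mathbb EQ(\mathcal U_s\Lambda)\le s^{-1/2}.$$
Letting $s\to\infty$ shows that, almost surely, $y$ is constant under $\Lambda$. The same holds for every basis vector, so $\Lambda$ is almost surely a point mass. This contradiction proves (a).

After a dilation we may assume that $\Lambda_n\to\Lambda$ in law. Proposition 2 then gives (c). It also shows that every subsequence has a further one along which $c_n\pi_n\to\nu$, for some $\nu$ such that $\mathcal U_1\nu$ has the law of $\Lambda$.

*Step 3: $\nu$ is unique up to a factor.* Suppose that $\mathcal U_1\nu$ and $\mathcal U_1\nu'$ have the same law. Their common mean measure is equivalent to both $\nu$ and $\nu'$, so $\nu'=w\nu$ with $0<w<\infty$.

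Let $\Phi(\mu,x)$ be a jointly measurable version of $(d\mu/d\nu)(x)$, obtained for instance from refining countable partitions of $B$. For $\nu\otimes\nu$-almost every $(x,x')$, consider $\log\Phi(\mu,x)-\log\Phi(\mu,x')$. When $\mu=\mathcal U_1\nu$, its expectation is $(|x'|_f^2-|x|_f^2)/2$. When $\mu=\mathcal U_1\nu'$, its expectation is the same quantity plus $\log w(x)-\log w(x')$. Hence $w$ is constant almost everywhere.

*Step 4: homogeneity.* Fix one such $\nu$, and a bounded continuous $\varphi\ge0$ with bounded support and $\int\varphi\,d\nu=1$. By Step 3, $\pi_n/\int\varphi\,d\pi_n\to\nu$ vaguely along the whole sequence. For $n=\lfloor\varepsilon^{-2}\rfloor$, the measure $\pi^\varepsilon$ is a dilation of $\pi_n$ by a factor tending to one. Therefore
$$\pi^\varepsilon\Big/\int\varphi\,d\pi^\varepsilon\to\nu\qquad\text{as }\varepsilon\to0.$$
Since $\pi^{\varepsilon/t}=D_t\pi^\varepsilon$, the measure $D_t\nu$ is a positive multiple of $\nu$ for every $t>0$. The factor is multiplicative and monotone in $t$, so $\nu(tA)=t^\alpha\nu(A)$ for some $\alpha\ge0$.

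If $\alpha=0$, all balls centered at $0$ have the same mass, so $\nu$ is carried by $\{0\}$ and $\Lambda=\delta_0$. Thus $\alpha>0$. Then $\nu(U)>0$ and the unit sphere is $\nu$-null, so we may normalize by $\pi^\varepsilon(U)$. This proves (b). ∎

**Remark 4.** Condition (b) excludes any prior for which $\Pi(f+\varepsilon U)=O(\varepsilon^k)$ for every $k$. This bound holds at every $f$ as soon as, for each $k$, some $k$ continuous linear functionals of $g$ have a bounded joint density under $\Pi$. Examples are infinite orthogonal series with independent coefficients having bounded densities. For such priors, no nonrandom $r_n\to\infty$ gives a nondegenerate limit in the sense of Theorem 3, at any density in $\mathcal D$.

Bernstein–von Mises theorems are usually stated with a data-driven center and a nonrandom limit. Our last result treats this formulation.

For a finite-dimensional subspace $V$ of $B$, let $\gamma_V$ be the standard Gaussian measure on $(V,\langle\cdot,\cdot\rangle_f)$. If $(v_j)$ is an orthonormal basis of $V$, put
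$$\Delta_n^V=\sum_jv_j\,\frac1{\sqrt n}\sum_{i=1}^n\frac{v_j(X_i)}{f(X_i)}.$$
When the elements of $V$ integrate to zero, $\gamma_V$ and $\Delta_n^V$ are the efficient limit law and the efficient linear term of a parametric model with tangent space $V$.

Suppose that (b) holds with $\nu$ a Lebesgue measure on $V$, and that (c) holds. On $V$ we have $W=\langle Z,\cdot\rangle_f$ with $Z\sim\gamma_V$, so $\mathcal U_1\nu$ is the translate of $\gamma_V$ by $Z$. Proposition 2(i) then yields the Bernstein–von Mises theorem
$$\Pi_n\big[\sqrt n,\ f+\Delta_n^V/\sqrt n\big]\to\gamma_V\quad\text{in probability}.\tag{7}$$
The following theorem is a converse.

**Theorem 4.** *Let $f\in\mathcal D$, let $(T_n)$ be an estimator, and let $r_n\to\infty$ be nonrandom. Suppose that $\Pi_n[r_n,T_n]\to\lambda$ in $\mathbb P_f$-probability, where $\lambda$ is a nonrandom probability measure on $B$ that is not a point mass.*

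*(i) Unless $r_n\|T_n-f\|\to\infty$ in probability, $\lambda$ is the law of $m+\sigma G$ with $G\sim\gamma_V$, for some $m\in B$, some $\sigma>0$ and some finite-dimensional subspace $V$ of $B$.*

*(ii) If $r_n\|T_n-f\|$ is bounded in probability, then in addition $r_n/\sqrt n\to\sigma$.*

*(iii) If moreover $B\ne L^2(S)$, then $\Pi$ is regularly varying at $f$, its tangent measure is a Lebesgue measure on $V$, and*
$$\sqrt n(T_n-f)=\Delta_n^V-m/\sigma+o_{\mathbb P_f}(1).$$

**Proof of Theorem 4.** Adding to $T_n$ a term $x_0/r_n$, we may assume that $0$ belongs to the support of $\lambda$. For a probability measure $\mu$, let $\check\mu$ be the law of the difference of two independent draws from $\mu$. The map $\mu\mapsto\check\mu$ is continuous and is unaffected by translations of $\mu$.

*Step 1: comparing two sample sizes.* Let $n_k\to\infty$ be such that, for some $R$, the probability of $\{r_{n_k}\|T_{n_k}-f\|\le R\}$ stays bounded away from zero. Let $N_k=n_k+m_k$ with $m_k/r_{n_k}^2\to s\ge0$.

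By Markov's inequality, we can fix values of the first $n_k$ observations, within these events, with two further properties. First, the resulting nonrandom measures $\Pi_{n_k}[r_{n_k},T_{n_k}]$ converge to $\lambda$. Second, conditionally on these values,
$$\Pi_{N_k}[r_{N_k},T_{N_k}]\to\lambda\quad\text{in probability}.\tag{8}$$

Since $0$ is in the support of $\lambda$, there are $f_k\in\mathcal D$ with $r_{n_k}(f_k-T_{n_k})\to0$. Then $r_{n_k}\|f_k-f\|$ is bounded and $\Pi_{n_k}[r_{n_k},f_k]\to\lambda$.

Now draw the last $m_k$ observations from $f_k$ instead of $f$. By (1), the convergence (8) is preserved. By Proposition 1,
$$\Pi_{N_k}[r_{n_k},f_k]\to\mathcal U_s\lambda\quad\text{in law}.\tag{9}$$
Apply $\mu\mapsto\check\mu$ to (8) and (9), and use Lemma 1(i). We find that $r_{N_k}/r_{n_k}\to a(s)\in(0,\infty)$, where $a(s)$ depends only on $f$, $\lambda$ and $s$. Moreover $a(0)=1$ and
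$$(\mathcal U_s\lambda)^{\vee}=D_{1/a(s)}\check\lambda\quad\text{almost surely}.\tag{10}$$

*Step 2: proof of (i) and (ii).* If $r_n\|T_n-f\|$ does not tend to infinity in probability, Step 1 applies to some sequence $(n_k)$. Take $s=1$. Let $e_1$ be any unit vector of $H$, put $y=\langle e_1,\cdot\rangle_f$, and condition on $Z_2,Z_3,\dots$

By (6) and (10), the variance of $y$ under the normalized measure $e^{zy}\mu'$ is the same for almost every $z\in\mathbb R$. The logarithm of the Laplace transform of $y$ under $\mu'$ therefore has a constant second derivative. Hence $y$ is Gaussian, possibly degenerate, under $\mathcal U_1\lambda$. By (10) it is Gaussian under $\check\lambda$, and by Cramér's decomposition theorem it is Gaussian under $\lambda$. Thus $\lambda$ is a Gaussian measure on $H$.

Take for $(e_i)$ an eigenbasis of its covariance operator, with eigenvalues $\sigma_i^2$. The coordinates are independent under $\lambda$, so the $i$th coordinate has variance $\sigma_i^2/(1+\sigma_i^2)$ under $\mathcal U_1\lambda$. By (10),
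$$\frac{\sigma_i^2}{1+\sigma_i^2}=\frac{\sigma_i^2}{a(1)^2}\qquad\text{for every }i.$$
All nonzero eigenvalues therefore equal $\sigma^2:=a(1)^2-1$. There is at least one, since $\lambda$ is not a point mass. There are finitely many, since a Gaussian covariance operator has finite trace.

Let $V$ be the corresponding eigenspace and $m$ the mean of $\lambda$. The intersection of $B$ with $m+V$ is an affine subspace of full $\lambda$-measure, so $m+V\subset B$. This proves (i).

If $r_n\|T_n-f\|$ is bounded in probability, Step 1 applies to every sequence $n_k\to\infty$. Lemma 1(ii) gives $r_n^2/n\to a(1)^2-1=\sigma^2$, which is (ii).

*Step 3: tightness of the center.* Assume now that $B\ne L^2(S)$. Replacing $r_n$ by $\sqrt n$ and $T_n$ by $T_n+m/(\sigma\sqrt n)$, we may suppose that $\lambda=\gamma_V$. Put $b_n=\sqrt n(T_n-f)$. This sequence is bounded in probability, so the posterior contracts at rate $n^{-1/2}$. We claim that $\operatorname{dist}(b_n,V)\to0$ in probability.

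We first note that the change of measure in Step 1 can now be reversed. The functions $z_k=\sqrt{n_k}(f_k-f)$ are bounded in $L^p(S)$ for some $p>2$. For $O(n_k)$ observations $Y_i$ drawn from $f$, it follows that $\max_i|z_k(Y_i)|/(\sqrt{n_k}f(Y_i))\to0$ in probability. Since $\int z_k=0$ and $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$, the log-likelihood ratio of $f_k$ to $f$ is bounded in probability. By Le Cam's first lemma, the sample from $f$ is contiguous to the sample from $f_k$.

Suppose that the claim fails. Then there are $\varepsilon,\delta,R>0$ such that the events $\{\operatorname{dist}(b_n,V)>2\varepsilon,\ \|b_n\|\le R\}$ have probability at least $\delta$ along some sequence $(n_k)$. By contraction, we can choose an integer $M\ge2$ such that, with $N_k=Mn_k$, the event
$$\mathcal E_k=\big\{\Pi_{N_k}\big(\sqrt{n_k}\|g-f\|\le\varepsilon\big)\ge\tfrac12\big\}$$
has probability at least $1-\delta/4$. The conditional probability of $\mathcal E_k$ given the first $n_k$ observations is then at least $1/2$, except on a set of probability at most $\delta/2$. We may therefore fix these observations as in Step 1 so that, in addition, $\operatorname{dist}(b_{n_k},V)>2\varepsilon$ and $\mathcal E_k$ has conditional probability at least $1/2$.

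The limit in (9) is carried by $V$. Hence the $\Pi_{N_k}$-mass of the set
$$\big\{g:\ \operatorname{dist}(\sqrt{n_k}(g-f_k),V)<\varepsilon/2\big\}$$
tends to one in probability under $f_k$, and by contiguity under $f$ as well. For large $k$, some $g$ in this set therefore satisfies $\sqrt{n_k}\|g-f\|\le\varepsilon$. This gives $\operatorname{dist}(z_k,V)<3\varepsilon/2$. Since $z_k-b_{n_k}\to0$, we have a contradiction, and the claim follows.

*Step 4: proof of (iii).* By Step 3, the sequences $(b_n)$ and $(\Lambda_n)$ are tight. Every limit in law of $(\Lambda_n)$ is a translate of $\gamma_V$ by a random $b\in V$. Moreover $\mathbb P(\|b\|\le R)\ge3/4$, where $R$ does not depend on the subsequence.

Suppose that $c_n\pi_n\to\nu\ne0$ vaguely along a subsequence. By Proposition 2(i), $\mathcal U_1\nu$ is such a translate. Thus $\nu$ is carried by $V$, where $W=\langle Z,\cdot\rangle_f$ with $Z\sim\gamma_V$. Comparing densities on $V$ gives
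$$\nu(dx)\propto e^{\langle v,x\rangle_f}\,dx\quad\text{and}\quad b=Z+v$$
for a nonrandom $v\in V$. Consequently $\|v\|\le R_1$, with $R_1$ independent of the subsequence.

For any integer $j\ge1$, the measures $c_n\pi_{\lfloor n/j^2\rfloor}$ converge along the same subsequence to $D_{1/j}\nu$, which is proportional to $e^{j\langle v,x\rangle_f}dx$. Hence $j\|v\|\le R_1$ for every $j$, and $v=0$.

All nonzero limit points are therefore Lebesgue measures on $V$. By Proposition 2, $\Lambda_n$ converges in law along the whole sequence. By Theorem 3, $\Pi$ is regularly varying at $f$. Its tangent measure is one of the limit points just considered, so (7) holds.

The translates of $\Lambda_n$ by $-b_n$ and by $-\Delta_n^V$ now both tend to $\gamma_V$ in probability. Both sequences of shifts are tight, and $\gamma_V$ is not invariant under any nonzero translation. Hence $b_n-\Delta_n^V\to0$ in probability, which proves (iii). ∎

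**Remark 5.** The exceptional case in Theorem 4(i) has a statistical meaning. Let $\hat R_n$ be the posterior $(1-\varepsilon)$-quantile of $\|g-T_n\|$. Convergence to $\lambda$ makes $r_n\hat R_n$ bounded in probability. If $r_n\|T_n-f\|\to\infty$, the credible ball of radius $\hat R_n$, even when enlarged by any fixed factor, has frequentist coverage tending to zero. Thus, whatever the prior, an infinite-dimensional or non-Gaussian limit $\lambda$ at $f$ forces these credible balls to fail at $f$.

For a given prior and estimator, this can only happen on a $\Pi$-null set of densities, even if $r_n$ and $\lambda$ depend on $f$. Indeed, the coverage of the credible ball averages to at least $1-\varepsilon$ under $\Pi$. By Fatou's lemma, it tends to zero on a set of prior mass at most $\varepsilon$, and $\varepsilon$ is arbitrary.

## 3 Concluding remarks

In the setting considered here, the lack of a functional limit theorem for kernel estimators reflects a general fact. At rates slower than $\sqrt n$, any weak limit of an estimator can be removed, and a posterior has no nondegenerate limit around the truth. At rate $\sqrt n$, limits exist only on countable unions of finite-dimensional families. This last statement also covers posteriors. The implication from (i) to (ii) in Theorem 2 holds for randomized estimators, with the same proof, and may be applied to a draw from the posterior. For any fixed prior, the densities at which Theorem 3 yields a limit thus form such a union.

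The results have several restrictions. Theorem 2 characterizes tightness, which is necessary for weak convergence; we do not claim that it is sufficient. Theorems 3 and 4 concern priors that do not depend on $n$, and nonrandom rates. Part (iii) of Theorem 4 is not claimed in $L^2(S)$, where the contiguity used in its proof can fail.

Finally, Theorem 1 uses only (2) and (3), and so holds in $L^p(S)$ for $1\le p<2$ as well. The other theorems use (1), that is, the fact that the norm locally dominates the chi-square distance. Some condition of this kind is needed: in the Kolmogorov norm, for instance, Donsker's theorem gives a functional limit over all distributions. The infinite-dimensional limit theorems of Giné and Nickl (2008) and Castillo and Nickl (2013, 2014) are likewise set in weaker topologies. Our results show that, for densities of the kind studied here, a change of estimator or of fixed prior cannot replace that change of topology.
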